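# A Short Proof of the Sojoudi–Lavaei Convexification Theorem for Optimal Power Flow with Phase Shifters

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits a theorem of Sojoudi and Lavaei on the active-power optimal power flow (OPF) problem with variable phase shifters. For passive lines and nondecreasing costs, the theorem says that the second-order cone relaxation is exact under two assumptions, imposed at every allowed choice of voltage magnitudes: (i) the two flows of each line trace a decreasing curve, and (ii) the problem is feasible. The existing proof rests on a separate theory of generalized network flows. We replace that theory with one observation. Among the physical flows that need no more generation at any bus than the relaxed optimum, a flow nearest to a given feasible flow is itself feasible. Two further lines of argument show that, for strictly increasing costs, every relaxed solution gives optimal generator outputs and voltage magnitudes.**

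## I. Introduction

The optimal power flow (OPF) problem asks for the cheapest way to serve the loads of a power network within its operating limits. Line flows are quadratic in the bus voltages, so the problem is nonconvex. Relaxations based on second-order cone programming (SOCP) [1] and semidefinite programming [2] can be solved efficiently, and the question is when they lose nothing.

The papers [3] and [4] answer this question for mesh networks with phase shifters, provided that loads may be over-satisfied. Each line can then be repaired separately, since no harm is done when the repair lowers a bus injection. The paper [5] allows lower bounds on the injections, under an angle condition, but only for trees. The survey [6] collects results of both kinds, and [7] is a recent discussion of mesh networks.

The work [8] of Sojoudi and Lavaei allows cycles and lower bounds at the same time. Its main theorem states that the SOCP relaxation is exact if, at every allowed choice of voltage magnitudes, the problem is feasible and each line has a decreasing flow curve. The proof sketched in [8] fixes the voltage magnitudes and then invokes the convexification theorem for generalized network flows, which is developed in [9] and [10]. That theorem is in turn derived from a study of the injection region, which is shown to contain the box between any two of its comparable points. We know of no other proof.

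In this work, we prove the theorem directly. We first repair each line separately, which may push some generators below their lower limits. We then move as close to a feasible flow as possible without letting any generator exceed its relaxed output. A small change on a single line shows that all lower limits now hold. The argument needs no description of the injection region, no duality, no paths or cycles, and no convexity or derivatives of the flow curves. It also gives Theorem 2 of [8], whose proof is omitted there.

We take the costs to be nondecreasing in Theorem 1, and strictly increasing at every adjustable generator in Theorem 2. Monotone costs are assumed in Section II of [8] and in the theorem of [9] that it invokes, although Section III of [8] mentions only convexity. Section II-B below shows that the two statements are false if these conditions are dropped.

The ingredients of the proof have precedents. The line-by-line repair is the standard argument for problems without lower bounds [3], [4], [6]. Lemma 1 is a form of the box property of [9], [10]. It is stated in the manner of the linking property of Frank and Gyárfás [11], by which lower and upper in-degree bounds for a graph orientation can be met together if they are consistent and can be met separately. Choosing an extremal object under one-sided constraints and improving it locally is the idea of Perron's method [12], and related monotone arguments for nonlinear networks appear in [13]. Our contribution is the nearest-point proof of Lemma 1 and the resulting short proof of the theorem.

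*Notations:* The imaginary unit is $\mathrm i$, and $w^*$ is the conjugate of $w$. Inequalities between real vectors hold entry by entry, and distances are Euclidean. A *solution* of an optimization problem means an optimal point.

## II. Illustrative Example

The proofs in Section III do not depend on this section. Take three buses joined in a triangle, with a phase shifter on one line. All voltage magnitudes, loads and line limits equal 1, and each line has admittance $1-\mathrm i$. The state of the line $(l,m)$ is a number $W_{lm}=c+\mathrm is$, and the flows entering it at its two ends are

$$P_{lm}=1-c+s,\qquad P_{ml}=1-c-s. \tag{1}$$

A physical state has $|W_{lm}|=1$, whereas the relaxation allows $|W_{lm}|\le 1$. The physical flow pairs within the line limits form a decreasing curve, namely the lower left quarter of the circle $(P_{lm}-1)^2+(P_{ml}-1)^2=2$.

### A. Effect of Lower Limits

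Let each generator output lie in $[1.4,3]$, and let the costs be nondecreasing. Setting $W_{12}=W_{23}=W_{31}=w$ makes every output equal to $3-2\,\mathrm{Re}\{w\}$. Four values of $w$ display the whole proof:

- *Relaxed optimum:* $w=0.8$ gives the outputs $1.4$, but it is not physical.
- *Repaired flow:* $w=1$ is physical, but its outputs equal $1$ and are too low.
- *Feasible flow:* $w=e^{\mathrm i\pi/4}$ is physical, but its outputs $3-\sqrt2$ exceed the relaxed ones.
- *Optimal flow:* on the arc from $1$ to $e^{\mathrm i\pi/4}$, the last point with outputs at most $1.4$ is $w=0.8+0.6\,\mathrm i$. It is physical and optimal.

Without symmetry, different lines must move by different amounts. Choosing a nearest point determines all of these amounts at once.

### B. Effect of Cost Functions

Now let each output lie in $[0,3]$, so that equal voltages are feasible even without a phase shift. Since no flow may exceed 1, the outputs $(3,3,3)$ occur only when all six flows equal 1. This means $W_{12}=W_{23}=W_{31}=0$, a point that is feasible for the relaxation but not physical.

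For the convex costs $f_k(P)=-P$, this point is the only solution of the relaxation. Hence Theorem 1 fails if monotonicity is dropped. For the costs $f_k=0$, it is a solution whose outputs cannot be realized. Hence Theorem 2 fails if strictness is dropped.

## III. Main Results

### A. Optimal Power Flow

Let a connected network have the buses $\mathcal N=\{1,\dots,n\}$ and the line set $\mathcal L$, in which each line appears as both $(l,m)$ and $(m,l)$. Write $\mathcal N(k)$ for the set of neighbors of bus $k$. The data are as follows:

- Each line has a flow limit $P_{lm}^{\max}=P_{ml}^{\max}$ and an admittance $y_{lm}=y_{ml}$. It is passive, meaning that $\mathrm{Re}\{y_{lm}\}\ge0$.
- Each bus has a load $P_{D_k}$, output limits $P_k^{\min}\le P_k^{\max}$, voltage limits $0<V_k^{\min}\le V_k^{\max}<\infty$, and a convex cost $f_k:\mathbb R\to\mathbb R$.

A *flow* is a vector $\mathbf P\in\mathbb R^{\mathcal L}$, where $P_{lm}$ is the power entering the line $(l,m)$ at bus $l$. It requires the generator outputs $\mathbf G(\mathbf P)$ given by

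$$G_k(\mathbf P)=P_{D_k}+\sum_{l\in\mathcal N(k)}P_{kl}. \tag{2}$$

Fix a spanning tree. Each line outside the tree carries a variable phase shift $\gamma_{lm}=-\gamma_{ml}$, and $\gamma_{lm}=0$ on the tree. *OPF with variable phase shifters* minimizes $\sum_k f_k(P_{G_k})$ over the outputs $\mathbf P_G$, the voltages $\mathbf V\in\mathbb C^n$ and the shifts, subject to

$$\mathbf P_G=\mathbf G(\mathbf P),\qquad \mathbf P^{\min}\le\mathbf P_G\le\mathbf P^{\max}, \tag{3a}$$

$$(V_k^{\min})^2\le W_{kk}\le (V_k^{\max})^2,\qquad k\in\mathcal N, \tag{3b}$$

$$P_{lm}=\mathrm{Re}\{(W_{ll}-W_{lm})y_{lm}^*\}\le P_{lm}^{\max},\qquad (l,m)\in\mathcal L, \tag{3c}$$

where $\mathbf P^{\min}$ and $\mathbf P^{\max}$ collect the output limits, and

$$W_{kk}=|V_k|^2,\qquad W_{lm}=V_lV_m^*e^{\mathrm i\gamma_{lm}}. \tag{4}$$

Passivity gives $P_{lm}+P_{ml}\ge0$, so the limits in (3c) are equivalent to the two-sided limits $|P_{lm}|\le P_{lm}^{\max}$.

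### B. SOCP Relaxation of OPF

The *SOCP relaxation* minimizes the same cost over $\mathbf P_G$ and a Hermitian matrix $\mathbf W$, subject to (3) and

$$|W_{lm}|^2\le W_{ll}W_{mm},\qquad (l,m)\in\mathcal L. \tag{5}$$

Condition (5) says that the $2\times2$ principal submatrix of each line is positive semidefinite. Call $\mathbf W$ *tight* if equality holds on every line, that is, if all of these submatrices have rank 1. As in [8], the relaxation is *exact* if it has a tight solution.

By (4), each feasible point of OPF with variable phase shifters gives a tight feasible point of the relaxation with the same outputs. The converse also holds. Given a tight feasible $\mathbf W$, set $|V_k|=\sqrt{W_{kk}}$ and choose the phases outward from a root so that (4) holds on the tree. On each remaining line, choose $\gamma_{lm}$ so that (4) holds there too.

### C. Exactness of SOCP Relaxation

Let $\mathcal U=\prod_k[V_k^{\min},V_k^{\max}]$ be the set of allowed voltage magnitudes.

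**Definition 1:** For $\mathbf U\in\mathcal U$ and $(l,m)\in\mathcal L$, let $\mathcal P_{lm}(U_l,U_m)$ consist of those pairs

$$\Big(\mathrm{Re}\{(U_l^2-w)y_{lm}^*\},\ \mathrm{Re}\{(U_m^2-w^*)y_{lm}^*\}\Big),\qquad |w|=U_lU_m,$$

whose two entries are at most $P_{lm}^{\max}$. A flow $\mathbf P$ is *physical at* $\mathbf U$ if $(P_{lm},P_{ml})\in\mathcal P_{lm}(U_l,U_m)$ for every line.

In other words, the physical flows at $\mathbf U$ are the flows of the tight matrices that have $W_{kk}=U_k^2$ and satisfy (3c). They form a compact set, because each $w$ ranges over a closed subset of a circle.

**Assumption 1:** For all $\mathbf U\in\mathcal U$ and $(l,m)\in\mathcal L$, the set $\mathcal P_{lm}(U_l,U_m)$ is a decreasing curve, that is, the graph of a continuous decreasing function $\varphi_{lm}$ on an interval.

**Assumption 2:** For all $\mathbf U\in\mathcal U$, OPF with variable phase shifters has a feasible point with $|V_k|=U_k$ for every $k$.

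These are the two assumptions of [8]. If the second is read there as feasibility without phase shifters, it implies ours by taking all shifts to be zero.

**Lemma 1:** Let Assumption 1 hold, and let $\mathbf a\le\mathbf b$. Suppose that $\mathbf X$ and $\mathbf Y$ are physical flows at $\mathbf U$ with $\mathbf G(\mathbf X)\le\mathbf b$ and $\mathbf G(\mathbf Y)\ge\mathbf a$. Then some physical flow $\mathbf Z$ at $\mathbf U$ satisfies $\mathbf a\le\mathbf G(\mathbf Z)\le\mathbf b$.

*Proof:* The physical flows at $\mathbf U$ with outputs at most $\mathbf b$ form a compact set, which contains $\mathbf X$. Let $\mathbf Z$ be a point of this set nearest to $\mathbf Y$, and suppose that $G_k(\mathbf Z)<a_k$ at some bus $k$. Since $a_k\le G_k(\mathbf Y)$, equation (2) gives a neighbor $l$ with $Z_{kl}<Y_{kl}$. For a small $\varepsilon>0$, replace the pair $(Z_{kl},Z_{lk})$ by $(Z_{kl}+\varepsilon,\ \varphi_{kl}(Z_{kl}+\varepsilon))$. By Assumption 1, the new flow is physical and

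$$Z_{kl}<Z_{kl}+\varepsilon<Y_{kl},\qquad Z_{lk}\ge\varphi_{kl}(Z_{kl}+\varepsilon)\ge Y_{lk}.$$

The output at $k$ stays below $a_k\le b_k$, the output at $l$ does not rise, and no other output changes. The new flow therefore lies in the same set and is strictly nearer to $\mathbf Y$, a contradiction. ∎

**Theorem 1:** If Assumptions 1 and 2 hold and every $f_k$ is nondecreasing, then the SOCP relaxation is exact.

*Proof:* The relaxation is feasible by Assumption 2. Its cost is continuous and the variables occurring in its constraints range over a compact set, so it has a solution. Let $(\mathbf P_G^{\rm opt},\mathbf W^{\rm opt})$ be any solution, and put $U_k=\sqrt{W_{kk}^{\rm opt}}$.

On each line we have $|W_{lm}^{\rm opt}|\le U_lU_m$, so there is a real number $\delta\ge0$ with $|W_{lm}^{\rm opt}+\delta|=U_lU_m$. Adding $\delta$ to $W_{lm}^{\rm opt}$ and $W_{ml}^{\rm opt}$ lowers both flows of the line by $\delta\,\mathrm{Re}\{y_{lm}\}\ge0$. Doing this on every line gives a physical flow $\mathbf X$ at $\mathbf U$ with $\mathbf G(\mathbf X)\le\mathbf P_G^{\rm opt}$.

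Assumption 2 gives a physical flow $\mathbf Y$ at $\mathbf U$ with $\mathbf G(\mathbf Y)\ge\mathbf P^{\min}$. By Lemma 1, there is a physical flow $\mathbf Z$ at $\mathbf U$ with

$$\mathbf P^{\min}\le\mathbf G(\mathbf Z)\le\mathbf P_G^{\rm opt}\le\mathbf P^{\max}. \tag{6}$$

Thus $\mathbf Z$ is the flow of a tight feasible point with $W_{kk}=U_k^2$. Since the costs are nondecreasing, this point is optimal. ∎

**Theorem 2:** In the setting of Theorem 1, let $f_k$ be strictly increasing whenever $P_k^{\min}<P_k^{\max}$. Then, for every solution $(\mathbf P_G^{\rm opt},\mathbf W^{\rm opt})$ of the relaxation, OPF with variable phase shifters has a solution with the outputs $\mathbf P_G^{\rm opt}$ and the voltage magnitudes $|V_k|=\sqrt{W_{kk}^{\rm opt}}$.

*Proof:* Take $\mathbf Z$ as in (6). If $G_k(\mathbf Z)<P_{G_k}^{\rm opt}$ for some $k$, then $P_k^{\min}<P_k^{\max}$, and the tight point just constructed would cost strictly less than the optimum. Hence $\mathbf G(\mathbf Z)=\mathbf P_G^{\rm opt}$. Section III-B turns this point into feasible voltages and phase shifts with the stated magnitudes. They are optimal because they attain the optimal value of the relaxation. ∎

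*Remark 1:* Assumptions 1 and 2 were applied only at the voltage magnitudes of the chosen relaxed solution, apart from ensuring that a solution exists. Bus shunts are also covered, since at fixed magnitudes they add constants to (2). The extension to reactive-power limits, which [8] mentions in a remark after its theorems, is not treated here.

*Remark 2:* The matrix variable in [8] lies in a set $\mathbb H^n$, which the list of notations there describes as positive semidefinite. We have imposed semidefiniteness only on the $2\times2$ line submatrices, as the name SOCP and the accompanying text of [8] indicate. The theorem would be false with the extra constraint $\mathbf W\succeq0$.

To see this, take the triangle of Section II-B with $y_{lm}=-\mathrm i$, so that $P_{lm}=\mathrm{Im}\{W_{lm}\}$, and lower the limits of the lines $(1,3)$ and $(2,3)$ to $0.1$. Both assumptions hold. Use the cost $P_{G_1}+2P_{G_2}+2P_{G_3}$, which equals $6-P_{G_1}$. A tight $\mathbf W\succeq0$ is the Gram matrix of three parallel unit vectors, so $W_{12}=W_{13}W_{32}$. This forces $P_{12}\le0.2$ and $P_{G_1}\le1.3$. However, the feasible positive semidefinite matrix with $W_{12}=\mathrm i$ and $W_{13}=W_{23}=0$ has $P_{G_1}=2$.

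## IV. Conclusions

This paper gives a self-contained proof of the exactness theorem of Sojoudi and Lavaei, for passive lines and nondecreasing costs, under their assumptions of decreasing flow curves and feasibility at fixed voltage magnitudes. Passivity yields a physical flow whose outputs do not exceed the relaxed ones. Among all such flows, one nearest to a feasible flow also meets the lower limits, and is therefore optimal. When the costs are strictly increasing, it reproduces the relaxed outputs exactly.
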